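# How accurately can null simulations determine the p-value of a Gaussian maximum?

Claude

*Autonomous unpublished manuscript*

## Abstract

The p-value of a scan over $m$ candidate change points can be estimated by treating the $m$ statistics as jointly normal, estimating their correlation matrix from $B$ null simulations, and integrating. Barnett (2023) bounded the relative variance of this plug-in estimate, for large $B$, by a multiple of $(\log p)^2/B$ that depends on the correlation matrix. We determine how far such a bound can be improved when the simulated vectors are Gaussian with unit variances and unknown correlations. Let $p\le 0.1$ and $\ell=\min\{\log m,\log(e/p)\}$. For every $B$, every estimator has worst-case relative mean squared error at least a constant times $\min(1,\ell/B)$. We construct an unbiased estimator whose relative variance is $O(\ell/B)$ for all correlation matrices once $B$ exceeds a fixed power of $\log(em/p)$. The worst-case asymptotic variance of the plug-in estimate exceeds this optimum by a factor of order $\log m$. The main tool is a new inequality for the Gaussian measure of polyhedra: fixing the variances reduces the sensitivity of $\log p$ to the covariance, which can otherwise be of order $\log(1/p)$, to at most order $\sqrt\ell$.

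## 1. Introduction

This paper asks how many null simulations are needed to estimate a small tail probability of a maximum of correlated statistics. The question comes from Barnett (2023), who tests for recent changes in the behavior of patients monitored by smartphone. Repeated testing forces small significance levels, at which counting simulated exceedances is expensive. Barnett instead converts the likelihood ratio statistics at $m$ candidate change points to normal scores, estimates their correlation matrix $\Sigma$ from $B$ simulations, and integrates the fitted normal density. His Theorem 2 and Corollary 3 bound the relative variance of the result by $C_\Sigma(\log p)^2/B$ to first order, compared with about $1/(pB)$ for counting. This leaves open whether the factor $(\log p)^2$ is needed, how the constant depends on $\Sigma$ and $m$, and whether the same simulations could be put to better use.

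Most related work studies the plug-in estimate under the name of the Gaussian multiplier bootstrap (Chernozhukov, Chetverikov, and Kato, 2013). For arbitrary $\Sigma$, the comparison inequality of Lopes and Masini (2026), as sharpened by Chernozhukov and Koike (2026), gives an absolute error of order $(\log m)^{3/2}/\sqrt B$ with Gaussian draws. Chernozhukov and Chetverikov (2026) convert absolute bounds into relative ones by replication. Closest to our question is the work of Wu, Guo, and Zhou (2026), who find minimax rates in relative error for the tail of a Gaussian absolute maximum. Their observations have unit variances, correlations bounded away from $\pm1$, and only a moment of order between two and three. In that class the plug-in estimate is rate optimal. Their lower bound relies on heavy tails and does not apply to Gaussian draws.

For Gaussian draws we find that the optimal relative error has order $(\ell/B)^{1/2}$, where $\ell=\min\{\log m,\log(e/p)\}$. This holds for $p\le0.1$ and $B$ above a power of $\log(em/p)$, with no restriction on $\Sigma$. The plug-in estimate does not attain this order as $m$ grows. The gain comes from better use of the known variances. For a single correlation coefficient, the value of known variances is classical (see Fosdick and Raftery, 2012). Here they reduce the standard "level-2" bound on the sensitivity of a rare event (O'Donnell, 2014, Chapter 9) to its square root.

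Section 2 sets out the model and Section 3 defines the estimators. Section 4 gives the lower bound and the matching upper bound. Section 5 finds the worst-case order of the variance of the plug-in estimate, and Section 6 discusses limitations. All proofs are in the appendix.

## 2. Model

Let $Y\sim N(0,\Sigma)$, where $\Sigma=(\rho_{ij})$ is an unknown $m\times m$ correlation matrix, possibly singular, and $m\ge2$. For a given threshold $a$, the target is
$$
p=\operatorname{pr}\Big(\max_{i\le m}Y_i>a\Big).
$$
The data are independent copies $Y^{(1)},\dots,Y^{(B)}$ of $Y$. This is the model underlying Barnett's variance calculation, which uses the normal-theory variance of a sample correlation. Our $Y$ and $m$ correspond to his $Z^*$ and $m^*$.

Write $\phi$ and $\Phi$ for the standard normal density and distribution function, let $\bar\Phi=1-\Phi$, and put
$$
L=\log(e/p),\qquad \ell=\min(\log m,L),\qquad \lambda=\log\{em/\bar\Phi(a)\}.
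$$
The number $\lambda$ is known. Since $\bar\Phi(a)\le p\le m\bar\Phi(a)$,
$$
\log(em/p)\le\lambda\le2\log(em/p).\tag{1}
$$
We write $L_\alpha$ and $\ell_\alpha$ for the values of $L$ and $\ell$ at $p=\alpha$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. For symmetric matrices, $\langle G,H\rangle=\operatorname{tr}(GH)$, $\|\cdot\|_F$ is the corresponding norm, and $\preceq$ is the positive semidefinite order.

Represent $Y_i=u_i^{\top}g$, where $g$ is a standard Gaussian vector of dimension at least $m$ and the $u_i$ are unit vectors. Define
$$
A=\{x:\max_i u_i^\top x>a\},\qquad T=E\{(gg^\top-I)1_A(g)\},\qquad S_w=\sum_{i=1}^m w_iu_iu_i^\top .
$$
If the covariance of $g$ changes from $I$ to $I+H$, then $p$ changes by $\langle T,H\rangle/2$ to first order, and the variance of $Y_i$ changes by $u_i^\top Hu_i$. We regard $1_A$ as a function of either $g$ or $Y$.

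## 3. Estimators of the p-value

The Monte Carlo estimate $\tilde p$ is the fraction of draws whose maximum exceeds $a$. The plug-in estimate $\hat p$ is the exceedance probability under $N(0,\hat\Sigma)$, where $\hat\Sigma$ is the sample correlation matrix.

For a function $\psi$ of $Y$ and a set of $n$ draws, define the *spherical average*
$$
\mathcal A_n\psi=\int\psi\Big(\sum_{j=1}^n\theta_jY^{(j)}\Big)\,d\theta,
$$
where $d\theta$ is the uniform probability measure on the unit sphere of $\mathbb R^n$. Each combination in the integrand has the law of $Y$, so the average is unbiased. This is the classical Rao–Blackwell construction for normal probabilities (see Ghurye and Olkin, 1969).

We combine it with the control variates $Y_i^2-1$. Let $n=\lfloor B/2\rfloor$. From the first $n$ draws, compute
$$
\check p=\mathcal A_n1_A-\frac1{2n}\sum_{j=1}^n\sum_{i=1}^m\hat w_i\big\{(Y_i^{(j)})^2-1\big\}.\tag{2}
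$$
For fixed weights $w$, the leading term of the variance is $\|T-S_w\|_F^2/(2n)$. Moreover,
$$
\|T-S_w\|_F^2=\|T\|_F^2-2v^\top w+w^\top Dw,\tag{3}
$$
where $v_i=E\{(Y_i^2-1)1_A\}$ and $D_{ij}=\rho_{ij}^2=E\{(Y_i^2-1)(Y_j^2-1)\}/2$.

The weights $\hat w$ are computed from the next $n$ draws as follows.

1. Form $K=\lceil40\lambda\rceil$ disjoint blocks of size $\lfloor n/K\rfloor$. In each block, estimate $p$ and the $v_i$ by spherical averages and the $D_{ij}$ by ordinary averages.
2. Take medians over the blocks. Call the results for $p$ and $v$ respectively $p^\circ$ and $v^\circ$. Let $D^\circ$ be a positive semidefinite matrix nearest to the matrix of medians in the entrywise maximum norm.
3. Let $\hat w$ minimize $w^\top D^\circ w-2w^\top v^\circ$ subject to $w_i\ge0$ and $\sum_iw_i\le16\lambda p^\circ$.

Ties are resolved by any measurable rule. Medians of block estimates go back to Nemirovsky and Yudin (1983), and Leluc, Portier, and Segers (2021) use the lasso to select control variates. The new point is that good weights exist for every $\Sigma$.

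## 4. Accuracy attainable from $B$ simulations

We begin with a bound that applies to all estimators, biased or not.

**Theorem 1.** *Let $m\ge2$ and $0<\alpha\le0.1$. There is a threshold $a$ with the following property. For every $B\ge1$ and every estimator $\bar p$, some correlation matrix with $\alpha\le p\le2\alpha$ satisfies*
$$
\operatorname{pr}\left[\left|\frac{\bar p}{p}-1\right|\ge c\min\left\{1,\sqrt{\ell_\alpha/B}\right\}\right]\ge\frac14 .
$$

The example has coordinates $\beta g_0\pm\sigma g_1\pm\cdots\pm\sigma g_d$, with $d=\lfloor\log_2m\rfloor$ and all choices of sign. The draws determine $\log\sigma$ only to within order $(Bd)^{-1/2}$. For suitable $\sigma$, the derivative of $\log p$ with respect to $\log\sigma$ is at least of order $(d\ell)^{1/2}$.

To match this bound, we must show that no other correlation structure is more sensitive. The level-2 inequality gives $\|T\|_F\le CpL$. That order is attained when all the $u_i$ coincide, and it leads only to a relative variance of order $L^2/B$. The next result shows that the control variates absorb all but a small part of $T$.

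**Theorem 2.** *For every $m\ge2$, every $\Sigma$ and every $a$, there are weights $w_i\ge0$ such that*
$$
\sum_{i=1}^mw_i\le8p\log(em/p),\qquad \|T-S_w\|_F\le Cp\sqrt\ell .
$$
*In particular, $|\langle T,H\rangle|\le Cp\sqrt\ell\,\|H\|_F$ whenever $u_i^\top Hu_i=0$ for all $i$.*

The bound on the total weight allows the weights to be learned from a number of draws that is polylogarithmic in $m/p$.

**Theorem 3.** *For every $m\ge2$, every $\Sigma$, every $a$ and every $B\ge C\lambda^3$, the estimator (2) is unbiased and*
$$
\operatorname{var}(\check p)\le Cp^2\left(\frac{\ell}{B}+\frac{\lambda^{7/2}}{B^{3/2}}\right).
$$

Theorems 1 and 3 together identify the minimax rate.

**Corollary 4.** *Let $m\ge2$, $0<\alpha\le0.1$ and $B\ge C\{\log(em/\alpha)\}^7/\ell_\alpha^2$. Then*
$$
c\,\frac{\ell_\alpha}{B}\le\inf_{\bar p}\ \sup_{(\Sigma,a):\,p\ge\alpha}E\left(\frac{\bar p}{p}-1\right)^2\le C\,\frac{\ell_\alpha}{B},
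$$
*where the infimum is over all functions of the draws and the threshold.*

When $\log m$ and $\log(1/\alpha)$ are comparable, the condition asks for a multiple of $(\log m)^5$ draws. It therefore allows $B$ to be far smaller than $m$.

## 5. Comparison with the plug-in estimate

For nonsingular $\Sigma$, the quantity $\sqrt B(\hat p/p-1)$ has a centered normal limit as $B\to\infty$. Denote its variance by $V(\Sigma,a)$. This plays the role of the constant $c_a$ in Barnett's Theorem 2.

**Theorem 5.** *For every $m\ge2$ and $0<\alpha\le0.1$,*
$$
c\,\ell_\alpha\log m\le\sup V(\Sigma,a)\le C\,\ell_\alpha\log m,
$$
*where the supremum is over nonsingular correlation matrices and thresholds with $p=\alpha$.*

Table 1 collects the results.

**Table 1.** Worst-case order of $B$ times the squared relative error, for $p\le0.1$ and large $B$.

| Estimator | Order | When $p\le1/m$ |
|---|---|---|
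| Monte Carlo, $\tilde p$ | $1/p$ | $1/p$ |
| Plug-in, $\hat p$ | $\ell\log m$ | $(\log m)^2$ |
| Control variates, $\check p$ (optimal) | $\ell$ | $\log m$ |

Theorem 5 has two consequences for Barnett's Corollary 3. For fixed $m$, the factor $(\log p)^2$ can be replaced by a constant, uniformly in $\Sigma$. On the other hand, the constant in that corollary cannot be independent of $m$. At any fixed $p\le0.1$, the plug-in estimate has larger asymptotic variance than simple counting for some $\Sigma$ once $m$ is large enough.

## 6. Discussion

For a short window, such as the single week considered by Barnett, these results support the plug-in estimate. Its asymptotic relative variance stays bounded however small $p$ is, and in the worst case it is within a constant factor of the optimum. For large scans, the factor $\log m$ is a real loss that the known variances can remove.

The results concern simulation error within the Gaussian model. They do not address the error of treating the normal scores of chi-square statistics as jointly normal. The lower bounds range over all correlation matrices, so a method that exploits the particular structure of a change point model may do better. We count simulations and treat the integrals defining $\hat p$ and $\check p$ as exact. Finally, Theorem 1 holds for all $B$, but we match it only in the range of Corollary 4. We do not know whether the rate $\ell/B$ is attainable all the way down to $B$ of order $\ell$.

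## Appendix

### A.1 Results used

Let $\gamma$ be standard Gaussian measure. We use four classical theorems.

- **Ehrhard's inequality** (Ehrhard, 1983). For nonempty convex sets $K_0,K_1$ and $0<r<1$,
$$\Phi^{-1}[\gamma\{(1-r)K_0+rK_1\}]\ge(1-r)\Phi^{-1}\{\gamma(K_0)\}+r\Phi^{-1}\{\gamma(K_1)\}.$$
- **Isoperimetry** (Borell, 1975). The $\varepsilon$-neighborhood of a set of measure $\Phi(h)$ has measure at least $\Phi(h+\varepsilon)$.
- **Log-concavity** (Prékopa, 1973). A convolution of log-concave functions is log-concave.
- **Hypercontractivity** (Nelson, 1973). If $\psi_k$ is the degree-$k$ Hermite component of $\psi\in L^2(\gamma)$, then $\sum_kr^k\|\psi_k\|_2^2\le\|\psi\|_{1+r}^2$ for $0\le r\le1$.

Since $\max_iY_i$ is a 1-Lipschitz function of $g$, isoperimetry shows that its density $f$, where continuous, satisfies
$$
f(a)\ge\phi(h),\qquad h=\Phi^{-1}(1-p).\tag{A.1}
$$
We also use the following elementary facts for $h\ge0$. The function $e^{h^2/2}\bar\Phi(h)$ is decreasing and at most $1/2$, and
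$$
h\bar\Phi(h)\le\phi(h),\qquad h\phi(h)\le(1+h^2)\bar\Phi(h).\tag{A.2}
$$

### A.2 Proof of Theorem 1

Set $d=\lfloor\log_2m\rfloor$, $b=\{2\log(2^d/\alpha)\}^{1/2}$ and $\sigma_0=1/(12b)$. For $\sigma\in[\sigma_0,2\sigma_0]$ we have $d\sigma^2<1/40$. Put $\beta=(1-d\sigma^2)^{1/2}$. Let the coordinates of $Y$ be the $2^d$ variables
$$
\beta g_0\pm\sigma g_1\pm\cdots\pm\sigma g_d,
$$
repeating some of them if $m>2^d$. They have unit variance, and their maximum is
$$
M=\beta g_0+\sigma R,\qquad R=\sum_{k=1}^d|g_k|.
$$
Write $p(\sigma)=\operatorname{pr}(M>a)$ and fix $a$ so that $p(\sigma_0)=\alpha$. Then $a>0$, and the union bound gives $a\le b$.

Let $z=(a-\sigma R)/\beta$, so that $p(\sigma)=E\bar\Phi(z)$ and $\partial z/\partial\sigma=(ad\sigma-R)/\beta^3$. The density of $M$ at $a$ is $f(a)=E\phi(z)/\beta$. With $\mu(x)=E(R\mid M=x)$, we obtain
$$
\beta^2p'(\sigma)=\beta^{-1}E\{\phi(z)(R-ad\sigma)\}=f(a)\{\mu(a)-ad\sigma\}.\tag{A.3}
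$$

The conditional laws of $R$ given $M=x$ form an exponential family with natural parameter $x\sigma/\beta^2$, so $\mu$ is increasing. Suppose that $p=p(\sigma)\le2\alpha\le0.2$. Since $ER^2\le d^2$, the Cauchy–Schwarz inequality gives
$$
\mu(a)\ge E(R\,1_{\{M\le a\}})\ge d\big(\sqrt{2/\pi}-\sqrt p\big)\ge d/3 .
$$
Also $ad\sigma\le d/6$, and (A.1) and (A.2) give $f(a)\ge cp\sqrt{L_\alpha}$. As $\sigma\ge c(d+L_\alpha)^{-1/2}$, it follows that
$$
\beta^2\frac{\sigma p'(\sigma)}{p(\sigma)}\ge c\,d\sqrt{\frac{L_\alpha}{d+L_\alpha}}\ge c\sqrt{d\ell_\alpha}\qquad\text{whenever }p(\sigma)\le2\alpha.\tag{A.4}
$$

Let $\delta=c_0\min\{1,(\ell_\alpha/B)^{1/2}\}$, where $c_0\le1$ is a small absolute constant. By (A.4), some $\sigma_1\in[\sigma_0,2\sigma_0]$ satisfies
$$
p(\sigma_1)=(1+\delta)\alpha,\qquad \log(\sigma_1/\sigma_0)\le C\delta/\sqrt{d\ell_\alpha}.
$$
The change in $\log\beta$ is no larger than the change in $\log\sigma$, because $d\sigma^2/\beta^2\le1$.

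Now $Y$ is a fixed linear function of $(\beta g_0,\sigma g_1,\dots,\sigma g_d)$. Two centered normal laws whose standard deviations have log ratio $\varepsilon$, with $|\varepsilon|\le\log2$, have Kullback–Leibler divergence at most $C\varepsilon^2$. The divergence between the two laws of the sample is therefore at most
$$
CB(d+1)\frac{\delta^2}{d\ell_\alpha}\le Cc_0^2\le\frac12
$$
for small $c_0$. By Pinsker's inequality, their total variation distance is at most $1/2$.

The events $\{|\bar p/p(\sigma_j)-1|<\delta/3\}$, for $j=0,1$, are disjoint. Their probabilities under $\sigma_0$ and $\sigma_1$ respectively thus sum to at most $3/2$. One of them fails with probability at least $1/4$. ∎

### A.3 Proof of Theorem 2

We reveal part of $g$ and apply Ehrhard's inequality to the rest. Second-order forms of that inequality appear in Kolesnikov and Milman (2016), and Fogarty (2026) uses it to compare Gaussian measures of convex sets above the median. Following the conditional probability of a set along a Brownian path is a technique of Eldan (2015). The entropy identity in Step 3 is a form of that in Guo, Shamai, and Verdú (2005).

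For $0\le t\le1/2$, define
$$
P(x)=P_t(x)=\operatorname{pr}\big(x+\sqrt{1-t}\,g\in A\big),\qquad h(x)=\Phi^{-1}\{1-P(x)\}.
$$
Differentiating the Gaussian kernel gives
$$
\nabla P=\frac{E\{g\,1_A(x+\sqrt{1-t}\,g)\}}{\sqrt{1-t}},\qquad
\nabla^2P=\frac{E\{(gg^\top-I)1_A(x+\sqrt{1-t}\,g)\}}{1-t}.
$$
Among events of given probability, a half-space maximizes the integral of a linear function of $g$. Also, $\operatorname{var}(g^\top Hg)=2\|H\|_F^2$. Hence
$$
|\nabla P|^2\le2\phi(h)^2,\qquad \|\nabla^2P\|_F\le2\sqrt2 .\tag{A.5}
$$
These two bounds hold with any measurable set in place of $A$.

**Lemma A.1.** *Suppose that the $u_i$ are linearly independent. Let $F$ be the distribution function of $\sqrt{1-t}\,Y$. Evaluate $s=\nabla F$ and $N=-\nabla^2F$ at the point $(a-u_i^\top x)_{i\le m}$. Then*
$$
N\succeq\frac{h}{\phi(h)}ss^\top,\qquad \Lambda:=\nabla^2P-\frac{h}{\phi(h)}\nabla P\nabla P^\top\succeq0,\tag{A.6}
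$$
*and for every $G\succeq0$,*
$$
\langle\nabla^2P,G\rangle\ge\frac{h}{\phi(h)}\Big(\sum_is_i|G^{1/2}u_i|\Big)^2.\tag{A.7}
$$

*Proof.* Since $F$ is a smooth distribution function, $s_i\ge0$ and $N_{ij}\le0$ for $i\ne j$. The chain rule gives $\nabla P=\sum_is_iu_i$ and $\nabla^2P=\sum_{i,j}N_{ij}u_iu_j^\top$.

By Ehrhard's inequality, $\Phi^{-1}\circ F$ is concave. The identity
$$
N=-\phi(h)\nabla^2(\Phi^{-1}\circ F)+\frac{h}{\phi(h)}ss^\top
$$
then proves both parts of (A.6). With $y_i=G^{1/2}u_i$, the signs of the off-diagonal entries of $N$ give
$$
\langle\nabla^2P,G\rangle=\sum_{i,j}N_{ij}\,y_i^\top y_j\ge\sum_{i,j}N_{ij}|y_i||y_j|.
$$
The first part of (A.6) now yields (A.7). ∎

We turn to the theorem. The symmetric matrices within distance $Cp\sqrt\ell$ of some admissible $S_w$ form a compact convex set. By separation, it suffices to show for every symmetric $H$ that
$$
\langle T,H\rangle\le Cp\sqrt\ell\,\|H\|_F+8\varepsilon p\log(em/p),\qquad \varepsilon=\max\big(0,\max_iu_i^\top Hu_i\big).\tag{A.8}
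$$
Both sides are continuous in the $u_i$, so we may assume that these vectors are linearly independent.

Let $W_t$ be a standard Brownian motion. In the expectations below, functions of $x$ are evaluated at $W_t$. Since $P_0(x)=EP_t(x+W_t)$, we have $EP=p$ and $E\nabla^2P=T$. Put $\bar\Lambda=E\Lambda$. Steps 1 and 2 hold for every $t\in[1/4,1/2]$, and Step 3 chooses $t$.

*Step 1: reduction to $\bar\Lambda$.* Write $H=H_+-H_-$ for the decomposition into positive and negative parts, and let $G=H_-+\varepsilon I$. The definition of $\varepsilon$ gives $|G^{1/2}u_i|\ge|H_+^{1/2}u_i|$ for every $i$. At a point where $h\ge0$, (A.7) and the triangle inequality imply
$$
\langle\nabla^2P,H_-+\varepsilon I\rangle\ge\frac{h}{\phi(h)}\big|H_+^{1/2}\nabla P\big|^2=\langle\nabla^2P-\Lambda,H_+\rangle .
$$
Rearranging,
$$
\langle\nabla^2P,H\rangle\le\langle\Lambda,H_+\rangle+\varepsilon\operatorname{tr}\nabla^2P.
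$$
At such a point, (A.5), (A.2) and $h^2\le2\log(1/P)$ give
$$
\operatorname{tr}\nabla^2P\le\operatorname{tr}\Lambda+2h\phi(h)\le\operatorname{tr}\Lambda+2P\{1+2\log(1/P)\}.
$$
The remaining points have $P>1/2$. By Markov's inequality they have probability at most $2p$, and there we use the second bound in (A.5).

Take expectations, using $\Lambda\succeq0$ and the concavity of $P\mapsto P\{1+2\log(1/P)\}$. The result is
$$
\langle T,H\rangle\le\big(\|\bar\Lambda\|_F+4\sqrt2\,p\big)\|H\|_F+\varepsilon\big\{\operatorname{tr}\bar\Lambda+2p+4p\log(1/p)\big\}.\tag{A.9}
$$

*Step 2: a bound in terms of $p$.* Let $\Gamma=\nabla^2P-\nabla P\nabla P^\top/P$ and $\kappa=\phi(h)/P$. Then
$$
\Lambda-\Gamma=\frac{\kappa-h}{\phi(h)}\nabla P\nabla P^\top .
$$
A standard normal variable conditioned to exceed $h$ has mean $\kappa$ and variance $1-\kappa(\kappa-h)$. Thus $\kappa>h$ and $\kappa(\kappa-h)\le1$. By (A.5), $\Lambda-\Gamma$ is positive semidefinite with trace at most $2P$. Therefore
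$$
\bar\Lambda=E\Gamma+\Delta,\qquad \Delta\succeq0,\qquad\operatorname{tr}\Delta\le2p.\tag{A.10}
$$

Put $\tau=T/p$, so that $I+\tau=E(gg^\top\mid g\in A)$ is positive definite. Gaussian integration by parts gives
$$
E(\nabla P\,W_t^\top)=tp\tau,\qquad E(P\,W_tW_t^\top)=tp(I+t\tau).
$$
The matrix Cauchy–Schwarz inequality yields $E(\nabla P\nabla P^\top/P)\succeq tp\,\tau^2(I+t\tau)^{-1}$. Hence
$$
E\Gamma\preceq p\,\tau(I+t\tau)^{-1}\preceq4p\,\tau^\flat ,
$$
where $\tau^\flat$ is obtained from $\tau$ by truncating each eigenvalue $\tau_k$ to $[0,1]$.

The conditional law of $g$ given $A$ has divergence $\log(1/p)$ from $\gamma$. Among laws with a given second moment matrix, the centered Gaussian law has the largest entropy, and hence the smallest such divergence. Thus
$$
\sum_k\{\tau_k-\log(1+\tau_k)\}\le2\log(1/p).
$$
Each summand is nonnegative, and $\min(x,1)^2\le4\{x-\log(1+x)\}$ for $x\ge0$. So $\|\tau^\flat\|_F^2\le8\log(1/p)$.

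We have shown that $0\preceq\bar\Lambda\preceq4p\tau^\flat+\Delta$. The Frobenius and operator norms are monotone on positive semidefinite matrices, so
$$
\|\bar\Lambda\|_F\le Cp\sqrt L,\qquad\|\bar\Lambda\|_{\rm op}\le6p.\tag{A.11}
$$

*Step 3: a bound in terms of $m$.* Up to a null set, $A$ is the disjoint union of the convex sets
$$
A_i=\{x:u_i^\top x>a,\ u_i^\top x\ge u_j^\top x\text{ for all }j\},
$$
each of which has positive measure. Define $P^i$ in the same way as $P$, with $A_i$ in place of $A$. Then $P=\sum_iP^i$.

Each $P^i$ is log-concave, so $\nabla^2P^i\preceq\nabla P^i(\nabla P^i)^\top/P^i$. Consequently
$$
\operatorname{tr}E\Gamma\le q(t):=E\left(\sum_i\frac{|\nabla P^i|^2}{P^i}-\frac{|\nabla P|^2}{P}\right).
$$
Consider
$$
J(t)=E\Big(P\log P-\sum_iP^i\log P^i\Big).
$$
The integrand is $P$ times the entropy of the probability vector $(P^i/P)_i$. Hence $0\le J(t)\le p\log m$.

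The processes $P_t(W_t)$ and $P_t^i(W_t)$ are positive martingales, and Itô's formula gives $J'(t)=-q(t)/2$. All integrands in that formula are bounded, by (A.5). It follows that $\int_{1/4}^{1/2}q(t)\,dt\le2p\log m$, so $q(t)\le8p\log m$ for some $t\in[1/4,1/2]$.

For this $t$, (A.10) and (A.11) give
$$
\operatorname{tr}\bar\Lambda\le8p\log m+2p,\qquad\|\bar\Lambda\|_F^2\le\|\bar\Lambda\|_{\rm op}\operatorname{tr}\bar\Lambda\le Cp^2\log m .
$$
Together with the first bound in (A.11), this shows that $\|\bar\Lambda\|_F\le Cp\sqrt\ell$. Substitution in (A.9) proves (A.8). ∎

### A.4 Proof of Theorem 3

Let $\omega$ be the inner product of two independent uniform points on the unit sphere of $\mathbb R^n$.

**Lemma A.2.** *For $\psi\in L^2(\gamma)$,*
$$
\operatorname{var}(\mathcal A_n\psi)=\sum_{k\ge1}E(\omega^{2k})\|\psi_{2k}\|_2^2 .
$$
*If $\psi=\zeta1_A$ with $E(\zeta^2\mid A)\le\nu^2$, and if $n\ge L^2$, then*
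$$
\sum_{k\ge j}E(\omega^{2k})\|\psi_{2k}\|_2^2\le C\nu^2p^2(L^2/n)^j\qquad(j=1,2).\tag{A.12}
$$

*Proof.* For fixed unit vectors $\theta$ and $\theta'$, the corresponding combinations of the draws of $g$ are standard Gaussian vectors with cross-covariance $(\theta^\top\theta')I$. The covariance of their images under $\psi$ is $\sum_{k\ge1}(\theta^\top\theta')^k\|\psi_k\|_2^2$. Averaging over $\theta$ and $\theta'$ proves the first claim.

Hypercontractivity and Jensen's inequality give, for $0<r\le1$,
$$
\sum_kr^k\|\psi_k\|_2^2\le\nu^2p^{2/(1+r)}\le\nu^2p^2e^{2rL}.\tag{A.13}
$$
Take $r=\max(|\omega|,1/L)$. For $k\ge j$ we have $\omega^{2k}\le(L\omega)^{2j}r^{2k}$. The left side of (A.12) is therefore at most
$$
2e^2\nu^2p^2\,E\{(L\omega)^{2j}\cosh(2L\omega)\}.
$$
The moments $E\omega^{2k}=(2k-1)!!/\{n(n+2)\cdots(n+2k-2)\}$ are at most those of a $N(0,1/n)$ variable. Expanding the hyperbolic cosine and using $n\ge L^2$ proves (A.12). ∎

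The degree-two component of $1_A$ is $\langle T,gg^\top-I\rangle/2$, whose squared norm is $\|T\|_F^2/2$. Taking $r=1/L$ in (A.13) recovers the level-2 inequality
$$
\|T\|_F\le CpL.\tag{A.14}
$$

Condition on $\hat w$, which is independent of the first $n$ draws. Then $\check p$ is the spherical average of $1_A-\frac12\sum_i\hat w_i(Y_i^2-1)$, so its conditional mean is $p$. The subtraction changes only the degree-two component, replacing $T$ by $T-S_{\hat w}$. Since $E\omega^2=1/n$, Lemma A.2 with $j=2$ gives
$$
\operatorname{var}(\check p)\le\frac{E\|T-S_{\hat w}\|_F^2}{2n}+\frac{Cp^2L^4}{n^2}.\tag{A.15}
$$

It remains to analyze $\hat w$. As $B\ge C\lambda^3$, each block has size at least $\max(L^2,cB/\lambda)$. Integrating the bound $\operatorname{pr}(Y_i^2>x\mid A)\le\min(1,2e^{-x/2}/p)$ shows that $E\{(Y_i^2-1)^2\mid A\}\le CL^2$.

Put $\eta=(\lambda/B)^{1/2}$. By Lemma A.2 with $j=1$, the block estimates of $p$ and $v_i$ have standard deviations at most $CpL\eta$ and $CpL^2\eta$. Those of $D_{ij}$ have standard deviation at most $C\eta$.

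By the inequalities of Chebyshev and Hoeffding, each median is within two block standard deviations of its target, except with probability $e^{-K/8}\le e^{-5\lambda}$. There are at most $2m^2\le e^{2\lambda}$ medians. Since $D\succeq0$, passing to $D^\circ$ at most doubles the largest entrywise error. Hence, with probability at least $1-e^{-3\lambda}$,
$$
|p^\circ-p|\le p/2,\qquad\max_i|v_i^\circ-v_i|\le CpL^2\eta,\qquad\max_{i,j}|D_{ij}^\circ-D_{ij}|\le C\eta .
$$

On this event the weights of Theorem 2 are feasible, by (1), and every feasible $w$ has $\sum_iw_i\le24\lambda p$. On the feasible set, the estimated objective therefore differs from $w^\top Dw-2v^\top w$ by at most
$$
Cp^2(\lambda L^2+\lambda^2)\eta\le Cp^2\lambda^3\eta .
$$
By (3) and Theorem 2,
$$
\|T-S_{\hat w}\|_F^2\le Cp^2\big(\ell+\lambda^{7/2}/\sqrt B\big).
$$

Off this event we still have $0\le p^\circ\le1$, so $\|T-S_{\hat w}\|_F\le C\lambda$. The contribution to the expectation in (A.15) is at most $C\lambda^2e^{-3\lambda}\le Cp^2$, because $p\ge e^{-\lambda}$. Finally, $L^4/B^2\le\lambda^{7/2}/B^{3/2}$, so (A.15) gives the theorem. ∎

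### A.5 Proof of Corollary 4

The condition on $B$ implies $B\ge\ell_\alpha$, so the lower bound follows from Theorem 1.

If $p\ge\alpha$, then $\ell\le\ell_\alpha$ and, by (1), $\lambda\le2\log(em/\alpha)$. Since $\ell_\alpha\le\log(em/\alpha)$, the condition on $B$ implies both the hypothesis of Theorem 3 and $\lambda^{7/2}/\sqrt B\le C\ell_\alpha$. Theorem 3 then gives the upper bound. ∎

### A.6 Proof of Theorem 5

Apply Lemma A.1 at $t=0$ and $x=0$. Then $\nabla^2P=T$, and $f=\sum_is_i$ is the density of $\max_iY_i$ at $a$. Since $p=\alpha\le0.1$, we have $1\le h\le a$, and (A.2) gives $\phi(h)/h\le2p$.

Let $I+\hat H$ be the sample covariance matrix of the draws of $g$. The estimate $\hat p$ is the probability that a $N(0,I+\hat H)$ vector $x$ satisfies $u_i^\top x>a(1+u_i^\top\hat Hu_i)^{1/2}$ for some $i$. This is a smooth function of $\hat H$ near zero, with linear term $\langle T-aS_s,\hat H\rangle/2$. The delta method gives
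$$
V(\Sigma,a)=\frac{\|Q\|_F^2}{2p^2},\qquad Q=T-aS_s .\tag{A.16}
$$

*Upper bound when $L\le\log m$.* Take $G=S_s/\|S_s\|_F$, for which $|G^{1/2}u_i|\le1$. By (A.7) and (A.14),
$$
\|S_s\|_F=\sum_is_i|G^{1/2}u_i|^2\le\sum_is_i|G^{1/2}u_i|\le(2p\|T\|_F)^{1/2}\le Cp\sqrt L .
$$
The union bound gives $a^2\le2\log(m/p)\le4\log m$. Hence $\|Q\|_F\le Cp(L\log m)^{1/2}$.

*Upper bound when $L>\log m$.* Conditioning on $Y_i$ gives
$$
\partial_iF(y)=\phi(y_i)\operatorname{pr}\big(Y_j-\rho_{ij}Y_i\le y_j-\rho_{ij}y_i\text{ for all }j\ne i\big).
$$
Differentiating in $y_i$ shows that $N_{ii}=as_i+\sum_{j\ne i}\rho_{ij}|N_{ij}|$. Therefore
$$
Q=\sum_{i<j}|N_{ij}|\big\{\rho_{ij}(u_iu_i^\top+u_ju_j^\top)-u_iu_j^\top-u_ju_i^\top\big\}.
$$
The matrix in braces has nonzero eigenvalues $\pm(1-\rho_{ij}^2)$, so its Frobenius norm is at most $2\sqrt2(1-\rho_{ij})$. Using the formula for $N_{ii}$ again, and then (A.6),
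$$
\frac{\|Q\|_F}{\sqrt2}\le\sum_{i\ne j}|N_{ij}|(1-\rho_{ij})=af-\sum_{i,j}N_{ij}\le f\left\{a-\frac{hf}{\phi(h)}\right\}.
$$
The right side must be nonnegative, so $f\le a\phi(h)/h\le2pa$. By (A.1), the last factor is at most $a-h$.

Also $1/m\le\bar\Phi(a)/\bar\Phi(h)\le e^{-(a^2-h^2)/2}$, so $a^2-h^2\le2\log m$. Thus
$$
\|Q\|_F\le2\sqrt2\,p\,a(a-h)\le2\sqrt2\,p\,(a^2-h^2)\le4\sqrt2\,p\log m .
$$
In both cases, (A.16) gives $V\le C\ell_\alpha\log m$.

*Lower bound.* Take the vector $Y$ of Section A.2 with $\sigma=\sigma_0$. For $0<\eta<1$, let
$$
Y_i^\eta=\beta g_0+\sqrt{1-\eta}\,(Y_i-\beta g_0)+\sigma\sqrt{\eta d}\,\xi_i,
$$
where the $\xi_i$ are new independent standard normal variables. This vector has unit variances and a nonsingular correlation matrix. Its maximum is $\beta g_0+M_\eta$, where $M_\eta$ is independent of $g_0$ and tends almost surely to $\sigma R$ as $\eta\to0$. The upper $\alpha$-quantile $a_\eta$ of the maximum therefore tends to $a$.

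Put $z_\eta=(a_\eta-M_\eta)/\beta$. In the direction of $g_0$, the diagonal entry of $T$ is $E\{z_\eta\phi(z_\eta)\}$ and that of $S_s$ is $\beta^2f=\beta E\phi(z_\eta)$. By bounded convergence and (A.3), the corresponding entry of $Q$ tends to
$$
E\{(z-a\beta)\phi(z)\}=-\frac{\sigma}{\beta}E\{\phi(z)(R-ad\sigma)\}=-\beta^2\sigma p'(\sigma).
$$
By (A.4) and (A.16), $V\ge c\,d\,\ell_\alpha\ge c\,\ell_\alpha\log m$ for all sufficiently small $\eta$. ∎
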